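# HOW CLOSE ARE DATA TO SUBSTITUTES? OPTIMAL SURROGATES FOR DATA PROCUREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy auctions rely on diminishing returns, but two regression datasets can be worth far more together than apart. The GRADES auction therefore lets a buyer allocate with a surrogate: any set function that is within a factor $\rho$ of her valuation and has submodularity ratio $\gamma$. Which pairs $(\rho,\gamma)$ exist?

We answer this question for least squares. Let $h$ bound each seller's leverage, let $\kappa$ be the condition number of the test design relative to the buyer's own data, and put $\bar h=h/(1-\gamma)$. For fixed $\kappa$ and $\bar h\to\infty$, the best worst-case factor satisfies
$$\rho^2=(1+o(1))\Big(1+\gamma\kappa\,\frac{\ln \bar h}{\ln\ln \bar h}\Big),$$
uniformly in $\gamma$. We also determine it up to absolute constants for all parameter values. The lower bound holds against arbitrary set functions, and a combination of three log-determinants attains it. For fixed $\kappa$, this raises the welfare factor of GRADES from order $1/h$ to order $\ln\ln h/\ln h$. It also yields posted prices that are asymptotically optimal among deterministic online rules. Finally, we show that a bounded Bayesian decision problem can make all linear data informational substitutes only if almost any single feature vector, measured often enough, is worth as much as all data together.

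## 1 INTRODUCTION

Two records with almost the same features look redundant, yet their difference can isolate an effect that neither reveals alone. A buyer who prices datasets one at a time misses this value. She could compensate by deliberately misvaluing data, so that sellers look like substitutes. How large an error does that require?

We study this question in the procurement model of Anonymous (2026), which builds on Lu et al. (2024). A principal values a set $S$ of sellers by the reduction $v(S)$ in her least-squares test error. The GRADES mechanism runs a greedy auction on an *admissible surrogate* for $v$, and its welfare guarantee is governed by $(1-e^{-\gamma})/\rho^2$. For least squares, that paper uses one point of this design space: $v$ itself, with $(\rho,\gamma)=(1,1/(1+h))$. Finding the best point raises three difficulties:

- **The exact valuation misleads the auction.** Run on $v$, GRADES can have welfare factor $O(1/\sqrt h)$, even without covariate shift (Example B.3).
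- **Information gain overcounts.** The log-determinant is submodular, but it keeps rewarding measurements of a direction that is already known. Its error grows with the size of the market.
- **A surrogate can be anything.** It may be tailored to the market and need not depend on the data through the information matrix. A lower bound cannot rely on the spectral structure of the surrogate.

**Our results** We determine the trade-off between $\rho$ and $\gamma$ (Theorem 2.2). As a special case, the A-optimal variance reduction of $N$ vectors in the unit ball is a factor $\Theta(\ln N/\ln\ln N)$ from the nearest submodular function in the worst case (Corollary 2.5).

We then derive two mechanisms. GRADES run on the new surrogate keeps its incentive properties, and the dependence of its guarantee on leverage improves exponentially (Theorem 2.6). When sellers arrive one by one, log-determinant prices attain the best welfare factor of any deterministic online rule, including the leading constant (Theorem 2.7).

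Finally, we extend the lower bound to Bayesian decision problems (Theorem 3.2). It rules out a uniform submodularity ratio for every nontrivial finite choice with bounded loss and a unique right answer, in dimension at least two.

### RELATED WORK

**Submodularity ratios in experimental design.** The ratio is due to Das & Kempe (2018). Bian et al. (2017), Chamon & Ribeiro (2017), Harshaw et al. (2019) and Thiery & Ward (2022) bound it, or its variants, for variance reduction. Mussmann (2026) proves the tight bound $1/(1+h)$ for the reciprocal risk. These works fix the function, whereas we optimize over it. Our question is closer in form to that of Dobzinski et al. (2021), who ask how well gross substitutes approximate submodular valuations.

**Log-determinants as stand-ins.** Horel et al. (2014) procure data for the log-determinant objective, and Sagnol (2013) gives a wider class of submodular spectral criteria. The closest earlier bound is Proposition 5 of Calandriello et al. (2019). It places the log-determinant within a factor $1+\ln(1+\lambda_{\max})$ of the effective dimension, which is our $v$ when $\kappa=1$. The term $R_H$ below is, up to scale, the relative information gain that Flynn (2025) introduced to prove risk bounds. We know of no earlier unbounded lower bound against all submodular approximations when $\kappa=1$. Geometrically growing rows, which our construction uses, also appear in lower bounds for online row sampling (Cohen et al., 2016).

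**Substitutes and procurement.** Deng et al. (2025) turn greedy rules into auctions and posted prices, and our prices follow the cost-scaled rule of Nikolakaki et al. (2021). Börgers et al. (2013) and Chen & Waggoner (2016) study when signals are substitutes. Radner & Stiglitz (1984) find increasing returns to small amounts of information, and Liang & Mu (2020) show that complementary Gaussian sources can trap myopic learners.

## 2 SURROGATES FOR ORDINARY LEAST SQUARES

### 2.1 MARKETS AND SURROGATES

Seller $i\in[N]$ has public features $X_i\in\mathbb R^{n_i\times d}$ and a private cost $c_i>0$ for her labels. The principal owns a design $X_0$, predicts on a test design, and buys from at most $k$ sellers. Both of her designs have rank $d$. Choose coordinates in which $X_0^\top X_0=I$. In the linear model, buying $S$ lowers her expected test error by
$$v(S)=\operatorname{tr}\big(A\,\phi(M_S)\big),\qquad M_S=\sum_{i\in S}X_i^\top X_i,\qquad \phi(t)=\frac t{1+t}. \tag{1}$$
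The task weight $A$ is proportional to the second-moment matrix of the test features. We choose the unit of money so that $\lambda_{\min}(A)=1$.

The market has *leverage* at most $h$ if $X_i^\top X_i\preceq hI$ for all $i$. It has *shift* at most $\kappa$ if $A\preceq\kappa I$. A selection $S$ has *welfare factor* $\alpha$ if
$$v(S)-c(S)\ge\alpha\, v(O)-c(O)$$
for every feasible $O$, including $O=\emptyset$. We write $g(S\mid L)=g(L\cup S)-g(L)$.

**Definition 2.1** (Ratio and stretch)**.** *A surrogate is a monotone function $g:2^{[N]}\to\mathbb R_{\ge0}$. It has* ratio *at least $\gamma$ if*
$$\sum_{j\in S}g(j\mid L)\ge\gamma\, g(S\mid L)\quad\text{for all disjoint }L,S\text{ with }|S|\le k.$$
*It has* stretch *at most $K$ if $v\le g\le Kv$ after multiplying $g$ by a positive constant.*

Stretch $K$ corresponds to $\rho=\sqrt K$ in Anonymous (2026). Let $K^*(h,\kappa,\gamma)$ be the supremum of the least stretch of a surrogate with ratio at least $\gamma$. The supremum is over all $N,d,k$ and all markets with leverage at most $h$ and shift at most $\kappa$.

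### 2.2 THE OPTIMAL SURROGATE

Define $\Lambda_\kappa(t)=Q/\ln Q$, where $Q=\kappa\ln(16+t)$. The constant 16 ensures that $Q\ge e$.

**Theorem 2.2** (The admissible frontier)**.** *Let $h>0$, $\kappa\ge1$, $\gamma\in(0,1)$ and $\bar h=h/(1-\gamma)$. With absolute implied constants,*
$$K^*(h,\kappa,\gamma)=\Theta\big(1+\gamma\min\{\bar h,\ \Lambda_\kappa(\bar h)\}\big).$$
*For fixed $\kappa$ and $\bar h\to\infty$, uniformly in $\gamma$,*
$$K^*(h,\kappa,\gamma)=(1+o(1))\Big(1+\gamma\kappa\frac{\ln\bar h}{\ln\ln\bar h}\Big).$$
*The upper bounds use closed-form functions of the features. The lower bounds hold even with one record per seller.*

To describe the surrogate, let $X_S$ stack the features of $S$. For $B\succ0$, put $J_B(S)=\ln\det(I+X_SBX_S^\top)$.

> **The three-determinant surrogate.**
> **Input:** parameters $\tau>0$, $\mu\in[0,1]$ and $H\ge1$.
> 1. **Soften the valuation.** Let $v_t=(J_{I+tA}-J_I)/t$, with limit $v_0=v$.
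> 2. **Cap the information gain.** Let $R_H=J_I-J_{I/H}$.
> 3. **Combine.** Output $g=v_{\mu\tau}+R_H/\tau$.

The marginal value understates a seller's worth when her labels are masked by uncertainty that other sellers could remove. Such labels carry much entropy, so $R_H$ credits her for them. Subtracting $J_{I/H}$ caps the credit at $\ln H$ per direction, however many sellers there are.

Let $\xi(z)=z/\ln(1+z)$. This function is increasing, with $\xi(0)=1$.

**Lemma 2.3** (Ratio and stretch of the surrogate)**.** *Let $\beta=H/(H+h)$. For every capacity, $g$ is monotone and satisfies*
$$\text{ratio}\ \ge\ \frac{\beta}{1+(1-\mu)\,\xi(\tau\kappa)/\xi(\mu\tau\kappa)},\qquad \frac{v}{\xi(\mu\tau\kappa)}\le g\le\Big(1+\frac{\ln H}\tau\Big)v .$$

The lower bound uses a *tree market*. Fix integers $b\ge2$ and $D\ge1$, and reals $s\ge1$ and $r\ge2$. Work in $\mathbb R^{b+1}$ with basis $e_0,\dots,e_b$ and $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$. Each word $w$ over $[b]$ of length at most $D$ is a seller with one record:
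$$x_\emptyset=s\,e_0,\qquad x_{wj}=r\,x_w+s\,e_j .$$

**Lemma 2.4** (Tree market)**.** *The leverage is at most $2s^2r^{2D}$, and the root has value $\phi(s^2)$. The children of any internal node have joint value at least $V$, and any path from the root has value at most $V'$, where*
$$V=\kappa(b-1)\phi(s^2),\qquad V'=1+\frac{3\kappa Ds^2}{(r-1)^2}.$$

Since every family of children is valuable, a surrogate must credit some child with about $\gamma\kappa$. Following such children for $D$ levels accumulates a credit of about $\gamma\kappa D$ on a path whose true value is about 1. Keeping $V'$ near 1 requires $r^2$ of order $\kappa D$, so leverage $h$ allows $D\approx\ln h/\ln\ln h$ levels.

**Corollary 2.5** (Distance to submodularity)**.** *For $N$ vectors in the unit ball, consider $v(S)=\operatorname{tr}\phi(\sum_{i\in S}x_ix_i^\top)$. In the worst case, the least stretch of a submodular approximation to $v$ is $\Theta(\ln N/\ln\ln N)$.*

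### 2.3 TWO MECHANISMS

GRADES has a parameter $\delta\in(0,1]$. In round $t=1,\dots,k$ it adds the seller who maximizes $(1-\delta/k)^{k-t}g(i\mid S)-\hat c_i$, provided this score is positive. Here $\hat c_i$ is her bid. Winners receive their critical bids.

**Theorem 2.6** (Sealed bids)**.** *For suitable $\tau,H,\delta$ depending only on $h$ and $\kappa$, GRADES run on*
$$g=\frac{\tau v+R_H}{\tau+\ln H}$$
*is dominant-strategy truthful and individually rational. It uses $O(Nk^2)$ evaluations of $g$ and has welfare factor at least $1/(7\Lambda_\kappa(h))$. For fixed $\kappa$ and $h\to\infty$, the parameters can be chosen to give the factor*
$$(1-o(1))\frac{\ln\ln h}{\kappa\ln h}.$$
*In the worst case, no surrogate makes the guarantee $(1-e^{-\gamma})/K$ asymptotically larger.*

For example, at $\kappa=1$ and $h=10^4$ the factor exceeds $0.03$, while $1-e^{-1/(1+h)}<10^{-4}$. The earlier bound is better when $h$ is small relative to $\kappa$, and the principal can choose between the two before bidding starts.

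Now suppose that sellers arrive in adversarial order and each must be accepted or rejected on arrival. There is no capacity, and the principal knows a bound $M_{[N]}\preceq HI$.

**Theorem 2.7** (Posted prices)**.** *Let $\Gamma=1+\ln(1+H)$ and $\tau>0$. Offer each seller the price $J_{I+\tau A}(i\mid S)/(2\tau+\Gamma)$, where $S$ is the set bought so far. The final set satisfies, for every $O$,*
$$v(S)-c(S)\ \ge\ v(S)-\text{payments}\ \ge\ \frac{\ln(1+\tau\kappa)}{\kappa(2\tau+\Gamma)}\,v(O)-c(O).$$
*For fixed $\kappa$, $\tau=\Gamma/\ln\Gamma$ and $H\to\infty$, the factor is $(1-o(1))\ln\ln H/(\kappa\ln H)$. No deterministic online rule has an asymptotically larger welfare factor, even if it sees true costs and has unlimited computation.*

Both mechanisms can add the label bonus of Anonymous (2026, Theorem 2.6), still centered at $v(\{i\})$. That bonus has mean zero and involves no other seller, so its guarantee carries over under the same assumptions.

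Our lower bounds concern surrogates and deterministic online rules. They do not limit other offline mechanisms or randomized online rules.

## 3 SURROGATES FOR GENERAL DECISION PROBLEMS

Anonymous (2026) also applies GRADES to decision problems in which data are informational substitutes, meaning that the value of information is submodular. We ask which problems have this property, even approximately, in every linear market.

Let $\theta\sim\mathcal N(0,I_d)$, and let labels be $x^\top\theta$ plus independent standard Gaussian noise. For a loss $\ell(\theta,a)$, sufficiency shows that the reduction in Bayes risk has the form $v(S)=\Phi(M_S)$.

**Definition 3.1** (Regular criterion)**.** *A criterion $\Phi$ is* regular *if it is bounded, monotone in the Loewner order, satisfies $\Phi(0)=0$, and has*
$$\omega(\eta):=\sup_{M\succeq0}\,[\Phi(M+\eta I)-\Phi(M)]\to0\quad\text{as }\eta\to0 .$$

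Squared loss and every bounded loss give regular criteria (Lemma C.1). Write $\Phi_\infty=\sup_M\Phi(M)$ for the value of unlimited data. Write $\Phi_1(x)=\sup_t\Phi(txx^\top)$ for the value of unlimited data at a single unit vector $x$.

**Theorem 3.2** (One direction must suffice)**.** *Let $\Phi$ be regular and $\gamma\in(0,1]$. Suppose that every market of single-record sellers with capacity $d$ has a surrogate with ratio at least $\gamma$ and stretch at most $K$. Then*
$$\Phi_1(x)\ge\Phi_\infty/K$$
*for every unit vector $x$ outside a countable union of hyperplanes.*

**Corollary 3.3.** *With no bound on leverage, the following hold.*

1. *For squared loss with task weight $A$, the optimal worst-case stretch is exactly $\operatorname{tr}A/\lambda_{\min}(A)$, for every $\gamma\in(0,1]$.*
2. *If a bounded loss ignores some direction of $\theta$ and $\Phi_\infty>0$, then no pair $K<\infty$, $\gamma>0$ works in all markets.*
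3. *Let $d\ge2$, let the loss be bounded, and let there be finitely many actions. Suppose the best action given $\theta$ is almost surely unique and is not almost surely constant. Then the submodularity ratio of $v$ has infimum zero over markets.*

The uniqueness condition in part 3 holds, for instance, when the principal must decide whether a treatment effect is positive. Some condition on the problem is needed: Example C.2 gives a nontrivial bounded loss for which all linear data are substitutes.

## REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments were run. The appendices prove all new claims.

## REFERENCES

Anonymous. Truthful data procurement via experimental design. Under review at ICLR 2027, 2026.

A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

T. Börgers, A. Hernando-Veciana, and D. Krähmer. When are signals complements or substitutes? *Journal of Economic Theory*, 148(1), 2013.

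D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*, 2019.

L. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.

Y. Chen and B. Waggoner. Informational substitutes. *FOCS*, 2016.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

A. Das and D. Kempe. Approximate submodularity and its applications. *JMLR*, 19(3), 2018.

Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. Procurement auctions via approximately optimal submodular optimization. *ICML*, 2025.

S. Dobzinski, U. Feige, and M. Feldman. Are gross substitutes a substitute for submodular valuations? *EC*, 2021.

H. Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277, 2025.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

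C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.

T. Horel, S. Ioannidis, and S. Muthukrishnan. Budget feasible mechanisms for experimental design. *LATIN*, 2014.

A. Liang and X. Mu. Complementary information and learning traps. *Quarterly Journal of Economics*, 135(1), 2020.

C. Lu, B. Huang, S. P. Karimireddy, P. Vepakomma, M. I. Jordan, and R. Raskar. Data acquisition via experimental design for data markets. *NeurIPS*, 2024.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

S. M. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.

R. Radner and J. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.

G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. *Discrete Applied Mathematics*, 161, 2013.

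T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022.

## A PRELIMINARIES

### A.1 MATRIX FACTS

Let $F(M)=\operatorname{tr}(A\phi(M))$ and $P=(I+M)^{-1}$. The Woodbury identity gives
$$F(M+X^\top X)-F(M)=\operatorname{tr}\big(XPAPX^\top(I+XPX^\top)^{-1}\big). \tag{2}$$
Hence $F$ is Loewner-monotone, and $F(M+E)\le F(M)+\kappa\operatorname{tr}E$ for $E\succeq0$. The gain in (2) is at most $\operatorname{tr}(XPAPX^\top)$, which is additive over sellers. For a single seller it is at least $1/(1+h)$ times this trace. This is the known proof that $v$ has ratio at least $1/(1+h)$.

For $Z,E\succeq0$, write
$$\operatorname{ld}(Z\mid E)=\ln\det(I+E+Z)-\ln\det(I+E),\qquad \operatorname{ld}(Z)=\operatorname{ld}(Z\mid0).$$
By Sylvester's identity,
$$\operatorname{ld}(WW^\top\mid E)=\ln\det\big(I+W^\top(I+E)^{-1}W\big). \tag{3}$$

**Lemma A.1.** *Let $Z,E\succeq0$.*

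1. *$\operatorname{ld}(Z\mid E)$ is nonnegative, increasing in $Z$ and decreasing in $E$.*
2. *$\operatorname{ld}(\mu Z\mid E)\ge\mu\operatorname{ld}(Z\mid E)$ for $\mu\in[0,1]$.*
3. *If $I+E\preceq I/\beta$, then $\operatorname{ld}(Z\mid E)\ge\beta\operatorname{ld}(Z)$.*
4. *$\operatorname{ld}(Z)\le\sum_j\operatorname{ld}(Z_{jj})$ for any partition into diagonal blocks.*

*Proof.* Part 1 follows from the definition and (3). Part 2 follows from (3) and $\ln(1+\mu t)\ge\mu\ln(1+t)$. For part 3, (3) gives $\operatorname{ld}(Z\mid E)\ge\operatorname{ld}(\beta Z)$, and part 2 applies. Part 4 is Fischer's inequality. □

Since $J_B(S)=\ln\det(B^{-1}+M_S)+\ln\det B$, disjoint $S$ and $L$ satisfy
$$J_B(S\mid L)=\operatorname{ld}(X_SP_BX_S^\top),\qquad P_B=(B^{-1}+M_L)^{-1}\preceq B. \tag{4}$$
The matrix $P_B$ decreases with $L$, so $J_B$ is monotone and submodular. It increases with $B$, so $v_t$ and $R_H$ are monotone.

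**Lemma A.2** (Comparison with $v$)**.** *We have $v/\xi(t\kappa)\le v_t\le v$ and $0\le R_H\le v\ln H$. If $M_S\preceq HI$, then $J_I(S)\le(1+\ln(1+H))\,v(S)$.*

*Proof.* By (3) and $X_S^\top(I+X_SX_S^\top)^{-1}X_S=\phi(M_S)$,
$$t\,v_t(S)=\operatorname{ld}\big(tA^{1/2}\phi(M_S)A^{1/2}\big). \tag{5}$$
The eigenvalues $y$ of $A^{1/2}\phi(M_S)A^{1/2}$ lie in $[0,\kappa]$ and sum to $v(S)$. On this interval, $ty/\xi(t\kappa)\le\ln(1+ty)\le ty$. This proves the first claim.

Let $p$ range over the eigenvalues of $\phi(M_S)$. Then $\sum p\le v(S)$, because $A\succeq I$. By convexity on $[0,1]$,
$$R_H(S)=\sum-\ln\big(1-(1-1/H)p\big)\le\ln H\sum p .$$
If $M_S\preceq HI$, convexity on $[0,\phi(H)]$ gives
$$J_I(S)=\sum-\ln(1-p)\le(1+1/H)\ln(1+H)\sum p .$$
Since $\ln(1+H)\le H$, this proves the last claim, which is the bound of Calandriello et al. (2019). □

### A.2 THE GREEDY AUCTION

**Theorem A.3** (Harshaw et al., 2019, Theorem 3, and Deng et al., 2025, Theorem 4.3, as combined in Anonymous, 2026, Theorem 3.2)**.** *Let $g$ be a surrogate with ratio at least $\delta$ that does not depend on the bids. GRADES with parameter $\delta$ is dominant-strategy truthful and individually rational, and it uses $O(Nk^2)$ evaluations of $g$. Under truthful bids, its output satisfies*
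$$g(S)-c(S)\ge(1-e^{-\delta})g(O)-c(O)\quad\text{for all }|O|\le k.$$

Scaling $g$ so that $v/K\le g\le v$ therefore gives welfare factor $(1-e^{-\delta})/K$.

## B PROOFS AND DETAILS FOR SECTION 2

### B.1 PROOF OF LEMMA 2.3

Monotonicity and the comparison with $v$ follow from (4) and Lemma A.2. It suffices to prove the ratio bound for $\mu>0$, since the case $\mu=0$ follows by continuity.

Put $U=J_{I+\mu\tau A}-J_I$ and $a=\mu\tau\kappa$. We work with
$$f=\mu\tau g=U+\mu R_H=(1-\mu)U+\mu(U+R_H).$$
Fix disjoint $L$ and $S$. Let $P_1\succeq P_2\succeq P_3$ be the matrices in (4) for $B=I+\mu\tau A$, $I$ and $I/H$. For a set $T$ of rows, define
$$Z_T=X_T(P_1-P_2)X_T^\top,\qquad Y_T=X_T(P_2-P_3)X_T^\top,\qquad E_T=X_TP_3X_T^\top .$$
Then $U(T\mid L)=\operatorname{ld}(Z_T\mid E_T+Y_T)$ and $R_H(T\mid L)=\operatorname{ld}(Y_T\mid E_T)$. We compare both individual and joint gains with
$$\Delta_j=\operatorname{ld}(Y_j+Z_j/\mu).$$

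*Individual gains.* Since $P_3\preceq I/H$, we have $I+E_j\preceq I/\beta$. Parts 2 and 3 of Lemma A.1 give
$$f(j\mid L)\ge\mu\big[\operatorname{ld}(Z_j/\mu\mid E_j+Y_j)+\operatorname{ld}(Y_j\mid E_j)\big]=\mu\operatorname{ld}(Y_j+Z_j/\mu\mid E_j)\ge\mu\beta\Delta_j. \tag{6}$$

*Joint gain of $U+R_H$.* Parts 1 and 4 give
$$(U+R_H)(S\mid L)=\operatorname{ld}(Y_S+Z_S\mid E_S)\le\sum_{j\in S}\operatorname{ld}(Y_j+Z_j)\le\sum_{j\in S}\Delta_j. \tag{7}$$

*Joint gain of $U$.* Multiplying $X_j$ on the left by an orthogonal matrix changes none of our set functions, nor $\Delta_j$. We may therefore assume that each $Z_j$ is diagonal. Let $z_x$ be the diagonal entry of row $x$. Call the row *light* if $z_x\le a$ and *heavy* otherwise.

First add all light rows of $S$ to $L$. By parts 1 and 4, this raises $U$ by at most $\sum_{x\text{ light}}\ln(1+z_x)$. Then add the $m$ heavy rows. This raises $\phi(M)$ by a positive semidefinite matrix of rank at most $m$ and norm at most 1. By (5) and part 1, it raises $U$ by at most $m\ln(1+a)$. Thus
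$$U(S\mid L)\le\sum_x\ln\big(1+\min\{z_x,a\}\big).$$

Let $\vartheta=\ln(1+a)/\ln(1+a/\mu)$. The map $t\mapsto\ln(1+(e^t-1)/\mu)$ is concave on $[0,\infty)$ and vanishes at zero. Hence $\ln(1+z)\le\vartheta\ln(1+z/\mu)$ for $0\le z\le a$, and so
$$U(S\mid L)\le\vartheta\sum_x\ln(1+z_x/\mu)=\vartheta\sum_{j\in S}\operatorname{ld}(Z_j/\mu)\le\vartheta\sum_{j\in S}\Delta_j. \tag{8}$$

By (6)–(8), the ratio is at least $\mu\beta/(\mu+(1-\mu)\vartheta)$. Substituting $\vartheta/\mu=\xi(\tau\kappa)/\xi(\mu\tau\kappa)$ completes the proof. □

### B.2 PROOF OF LEMMA 2.4

For a word $w$ of length $t$, we have $x_w=sr^tu$ with
$$u=e_0+\sum_{l=1}^tr^{-l}e_{w_l}.$$
The sum is orthogonal to $e_0$ and has norm at most $1/(r-1)\le1$. This gives the leverage bound. The value of the root is immediate from (1).

*Children.* Center the children of $w$ at their mean, and let $\bar e=\frac1b\sum_{j=1}^be_j$. Then
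$$\sum_jx_{wj}x_{wj}^\top\succeq s^2\sum_j(e_j-\bar e)(e_j-\bar e)^\top=s^2\Pi,$$
where $\Pi$ is a projection of rank $b-1$ inside $\operatorname{span}(e_1,\dots,e_b)$. Their joint value is therefore at least $F(s^2\Pi)=V$.

*Paths.* The ancestor of $w$ at depth $i$ has feature $sr^iu-y_i$, where $y_i=s\sum_{l=i+1}^tr^{i-l}e_{w_l}$. Here $\|y_i\|\le s/(r-1)$ and $y_t=0$. Since $(p-q)(p-q)^\top\preceq2pp^\top+2qq^\top$, the path has information matrix at most $\lambda uu^\top+2\sum_{i<t}y_iy_i^\top$ for some $\lambda>0$. Moreover,
$$F(\lambda uu^\top)\le\frac{u^\top Au}{\|u\|^2}\le1+\frac{\kappa}{(r-1)^2}.$$
By (2), the second matrix adds at most $2\kappa Ds^2/(r-1)^2$. The total is at most $V'$. □

### B.3 DESCENDING A TREE

Suppose the nodes $w$ of a complete $b$-ary tree of depth $D$ carry disjoint bundles $C_w$ of sellers. Let $L_w$ be the union of the bundles from the root to $w$.

**Lemma B.1** (Descent)**.** *Let $v$ be monotone with $v(C_\emptyset)\ge V_0$. Suppose that $v(L_w)\le V'$ at every leaf and $v(\bigcup_jC_{wj})\ge V$ at every internal node. Let $v\le g\le Kv$, and suppose that for some $\gamma'\in(0,1]$ every internal node satisfies*
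$$\sum_jg(C_{wj}\mid L_w)\ge\gamma' g\Big(\bigcup_jC_{wj}\,\Big|\,L_w\Big). \tag{9}$$
*Then $KV'\ge V_0+(V-V_0)\big(1-(1-\gamma'/b)^D\big)$.*

*Proof.* The right side of (9) is at least $\gamma'(V-g(L_w))$. Hence some child satisfies
$$V-g(L_{wj})\le(1-\gamma'/b)(V-g(L_w)).$$
Follow such children from the root, where $g\ge V_0$, to a leaf, where $g\le KV'$. □

The next lemma shows that when $\gamma$ is close to 1, many small sellers behave like one large seller. This is why $\bar h$ replaces $h$ in Theorem 2.2.

**Lemma B.2** (Bundling)**.** *Let $g$ be a surrogate with ratio at least $\gamma$ at capacity $k\ge2$, and put $\zeta=(1-\gamma)/\gamma$. Let $L,C_1,\dots,C_b$ be disjoint, with $|C_j|=n$ and $C=\bigcup_jC_j$. Then*
$$\sum_jg(C_j\mid L)\ge(1-\zeta nb^2)\,g(C\mid L).$$

*Proof.* Take disjoint $Y=\{y_1,y_2,\dots\}$ and $Z=\{z_1,z_2,\dots\}$ inside $C$. Put $L_{ij}=L\cup\{y_1,\dots,y_{i-1}\}\cup\{z_1,\dots,z_{j-1}\}$. Telescoping in both indices and applying the ratio to pairs gives
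$$\begin{aligned}g(Y\cup Z\mid L)-g(Y\mid L)-g(Z\mid L)&=\sum_{i,j}\big[g(\{y_i,z_j\}\mid L_{ij})-g(y_i\mid L_{ij})-g(z_j\mid L_{ij})\big]\\&\le\zeta\sum_{i,j}\big[g(y_i\mid L_{ij})+g(z_j\mid L_{ij})\big].\end{aligned}$$
For fixed $j$, the terms $g(y_i\mid L_{ij})$ telescope to at most $g(C\mid L)$, and the same holds with the roles reversed. The right side is therefore at most $\zeta(|Y|+|Z|)\,g(C\mid L)\le\zeta nb\,g(C\mid L)$. Sum this bound over $Y=C_1\cup\dots\cup C_{l-1}$ and $Z=C_l$ for $l=2,\dots,b$. □

### B.4 PROOF OF THEOREM 2.2

*Upper bounds.* First take $H=\max\{1,\gamma\bar h\}$ and $g(S)=F(M_S/H)$. Since $\phi(t)/H\le\phi(t/H)\le\phi(t)$, the stretch is at most $H$. This $g$ is the valuation of a market with leverage at most $h/H$, so its ratio is at least $H/(H+h)\ge\gamma$. Hence $K^*\le1+\gamma\bar h$.

Next take any $H\ge\max\{1,\bar h\}$. Then $\beta\ge1/(2-\gamma)\ge\max\{\gamma,1/2\}$. Given $z_0>0$, let $z\ge z_0$ be the least number with $\gamma\xi(z)\ge1$, and set $\tau=z/\kappa$. Note that $\gamma\xi(z)\le1+\gamma\xi(z_0)$.

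The ratio bound of Lemma 2.3 is continuous in $\mu$. It is below $\gamma$ at $\mu=0$ and equals $\beta\ge\gamma$ at $\mu=1$. Choose $\mu$ at which it equals $\gamma$. Rearranging gives
$$\beta\,\xi(\mu z)=(1+\varepsilon)\,\gamma\,\xi(z),\qquad\varepsilon:=\frac{\xi(\mu z)}{\xi(z)}-\mu\le1 .$$
The stretch is at most $\xi(\mu z)(1+\kappa\ln H/z)$, so
$$K^*\le\frac{1+\varepsilon}\beta\Big(1+\gamma\,\frac{z_0+\kappa\ln H}{\ln(1+z_0)}\Big). \tag{10}$$
Taking $H=16+\bar h$ and $z_0=\kappa\ln H$ gives $K^*\le4+8\gamma\Lambda_\kappa(\bar h)$.

For the leading constant, take $H=\bar h\ln\bar h$ and $z_0=\ln\bar h/\ln\ln\bar h$. Then $\beta\to1$ uniformly in $\gamma$. If $\mu z\le\sqrt z$, then $\varepsilon\le\xi(\sqrt z)/\xi(z)\le2/\sqrt z$. Otherwise
$$\varepsilon=\mu\,\frac{\ln(1+z)-\ln(1+\mu z)}{\ln(1+\mu z)}\le\frac{2\mu\ln(1/\mu)}{\ln z}\le\frac1{\ln z}.$$
Thus $\varepsilon\to0$ uniformly, and (10) gives the asymptotic upper bound.

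*The hard markets.* In the tree market, replace each node $w$ by a bundle of
$$n=\max\Big\{1,\Big\lfloor\frac{\gamma}{(1-\gamma)b^3}\Big\rfloor\Big\}$$
sellers with feature $x_w/\sqrt n$, and set $k=b$. Unions of bundles keep their values.

Condition (9) holds with $\gamma'=\gamma(1-1/b)$. This follows from the definition if $n=1$, and from Lemma B.2 if $n>1$. Treating $\gamma\le1/2$ and $\gamma>1/2$ separately shows that $n\ge1/(4(1-\gamma)b^3)$. The leverage is therefore at most $h$ whenever
$$8b^3s^2r^{2D}\le\bar h. \tag{11}$$
Apply Lemma B.1 together with $1-(1-x)^D\ge xD/(1+xD)$. Under (11), every $V_0\in[0,\phi(s^2)]$ satisfies
$$K^*V'\ge V_0+(V-V_0)\,\gamma\,\frac{b-1}b\cdot\frac D{b+D}. \tag{12}$$

*Lower bound with the leading constant.* Fix $\epsilon\in(0,1)$ and set
$$b=D^2,\qquad s=1/\epsilon,\qquad r=1+\sqrt{3\kappa D}/\epsilon^2. \tag{13}$$
Then $V'=1+\epsilon^2$. We take $V_0=1/(1+\epsilon^2)$, so that $V=\kappa(b-1)V_0$. The logarithm of the left side of (11) is $(1+o(1))D\ln D$. The largest feasible depth is thus $D=(1+o(1))\ln\bar h/\ln\ln\bar h$. By (12),
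$$K^*\ge\frac{1+(1-o(1))\gamma\kappa D}{(1+\epsilon^2)^2},$$
uniformly in $\gamma$. Since $\epsilon$ is arbitrary, the asymptotic lower bound follows.

*Lower bound for all parameters.* Build the tree with any shift $\kappa'\in[1,\kappa]$, and take $b=2D$, $s=1$, $r=1+\sqrt{3\kappa'D}$ and $V_0=0$. Then $V'=2$, $V\ge\kappa'D/2$ and $r^2\le8\kappa'D$. Since $64D^3\le64^D$, (11) and (12) show that
$$(512\kappa'D)^D\le\bar h\quad\Longrightarrow\quad K^*\ge\gamma\kappa'D/24 .$$
We always have $K^*\ge1$, and there are three cases.

- If $\bar h<512$, the bound $K^*\ge1$ suffices.
- If $512\le\bar h<512\kappa$, take $D=1$ and $\kappa'=\bar h/512$. This gives $K^*=\Omega(\gamma\bar h)$.
- If $\bar h\ge512\kappa$, take $\kappa'=\kappa$ and the largest feasible $D$. Then $D+1\le2D\le\ln\bar h$. With $Q=\kappa\ln(16+\bar h)$, maximality gives $\ln\bar h<2D\ln(512Q)\le16D\ln Q$. Hence $\kappa D\ge\Lambda_\kappa(\bar h)/32$. □

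### B.5 PROOF OF COROLLARY 2.5

Here $A=I$ and $M_S\preceq NI$. By Lemma A.2, the submodular function $J_{(1+\tau)I}=\tau v_\tau+J_I$ lies between $\ln(1+\tau)\,v$ and $(\tau+1+\ln(1+N))\,v$. Taking $\tau=\ln N$ gives the upper bound.

For the lower bound, use the tree with $b=2D$, $s=1$ and $r=1+\sqrt{3D}$. Split every node into $n=\lceil2r^{2D}\rceil$ vectors $x_w/\sqrt n$. These lie in the unit ball, and there are $e^{O(D\ln D)}$ of them for $D\ge2$. Pad with zero vectors to reach $N$. A submodular function satisfies (9) with $\gamma'=1$, so Lemma B.1 gives stretch $\Omega(D)$. □

### B.6 PROOF OF THEOREM 2.6

Apply Lemma 2.3 with $\mu=0$, and set $\delta=\beta/(1+\xi(\tau\kappa))$. The stated $g$ has ratio at least $\delta$ and satisfies $v/(1+\ln H/\tau)\le g\le v$. Theorem A.3 gives the incentive properties and the evaluation count. Since $1-e^{-\delta}\ge\delta/(1+\delta)$, it also gives a welfare factor $\alpha$ with
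$$\frac1\alpha\le\Big(1+\frac{1+\xi(\tau\kappa)}\beta\Big)\Big(1+\frac{\ln H}\tau\Big).$$
For $H=16+h$ and $\tau=\ln H$, the right side is at most $6+4\Lambda_\kappa(h)\le7\Lambda_\kappa(h)$, because $\Lambda_\kappa\ge e$. For $H=h\ln h$ and $\tau=\ln h/\ln\ln h$, it is $(1+o(1))\kappa\ln h/\ln\ln h$.

For the last claim, use the unsplit tree (13), with $D$ maximal subject to (11) for $h$ in place of $\bar h$. By Lemma B.1, on this one market every surrogate of every ratio $\gamma\in(0,1]$ has
$$K\ge(1-o(1))\frac{\gamma\kappa D}{(1+\epsilon^2)^2}.$$
Now use $1-e^{-\gamma}\le\gamma$ and let $\epsilon\to0$. □

**Example B.3** (The exact valuation does worse)**.** Let $A=I$ and $k\ge6$. Seller 0 has feature $\sqrt k\,e_0$ and cost $1/k$. Seller $j\in[k]$ has feature $ke_0+e_j$ and cost $3/k$, so $h=k^2+1$. Run GRADES on $v$ with any $\delta\in(0,1]$.

The first-round multiplier $q$ lies in $[1/e,1]$. Seller 0 scores at least $q-2/k>0$ and every other seller scores less than $q-3/k$, so seller 0 wins. By (2),
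$$v(j\mid\{0\})=\frac{1+k^2/(1+k)^2}{2+k^2/(1+k)}<\frac2k .$$
Nobody else is bought, and the welfare is below 1. The set $[k]$ has cost 3, and its value is at least $k/2$ because its Gram matrix dominates $I_k$. The welfare factor is therefore below $8/\sqrt{h-1}$.

### B.7 PROOF OF THEOREM 2.7

*Guarantee.* Write $J=J_{I+\tau A}=\tau v_\tau+J_I$ and $\nu=1/(2\tau+\Gamma)$. A seller accepts when the price covers her cost, which gives the first inequality. The payments telescope to $\nu J(S)$, which is at most $\nu(\tau+\Gamma)v(S)$ by Lemma A.2. The principal therefore keeps at least $\nu\tau v(S)$.

By submodularity of $J$, every seller $j$ who refused has $c_j\ge\nu J(j\mid S)$. Since $v_\tau$ and $J_I$ are monotone,
$$\frac{\ln(1+\tau\kappa)}\kappa\,v(O)\le\tau v_\tau(O\cup S)\le\tau v_\tau(S)+J(O\setminus S\mid S)\le\tau v(S)+\frac{c(O)}\nu .$$
Multiplying by $\nu$ proves the second inequality.

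*Optimality.* Use the unsplit tree (13), with $D$ maximal subject to (11) for $H$ in place of $\bar h$. Give every seller cost $c=V'/(D-1)$.

Starting at the root, the adversary offers the children of the current node one at a time. When the rule buys a child, that child becomes the current node. The sequence ends at a leaf, or when all $b$ children of a node have been refused. At most $bD$ sellers arrive, so their total information matrix is at most $2bDs^2r^{2D}I\preceq HI$.

The purchased sellers lie on a path and have value at most $V'$. Reaching a leaf would give welfare at most $V'-Dc<0$, which violates the guarantee for $O=\emptyset$. So a whole family of children is refused. Taking that family as $O$ gives $V'\ge\alpha V-bc$, and hence
$$\alpha\le(1+\epsilon^2)^2\,\frac{1+b/(D-1)}{\kappa(b-1)}=(1+o(1))\frac{(1+\epsilon^2)^2}{\kappa D}.$$
Here $D=(1+o(1))\ln H/\ln\ln H$, and $\epsilon$ is arbitrary. □

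## C DETAILS FOR SECTION 3

**Lemma C.1.** *Squared loss and every bounded loss give regular criteria.*

*Proof.* For squared loss, (2) gives monotonicity and $\omega(\eta)\le\kappa d\eta$, and $\Phi\le\operatorname{tr}A$.

Now let the loss lie in $[0,1]$. An experiment with information $M+E$ is equivalent to two independent experiments with information $M$ and $E$, so $\Phi$ is monotone. For $E=\eta I$, the second observation has law $\mathcal N(\sqrt\eta\,\theta,I)$. Replace it by pure noise. By Pinsker's inequality, this changes the joint law of $\theta$ and the data by at most $\mathbb E\sqrt\eta\|\theta\|/2\le\sqrt{\eta d}/2$ in total variation. Hence $\omega(\eta)\le\sqrt{\eta d}/2$. □

*Proof of Theorem 3.2.* Call a set of unit vectors *thin* if countably many hyperplanes through the origin cover it. It suffices to show that $Y=\{x:\Phi_1(x)\le a\}$ is thin for every rational $a<\Phi_\infty/K$.

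Suppose it is not. Fix a countable base of the sphere, and delete from $Y$ every basic open set whose intersection with $Y$ is thin. Only a thin set is removed, so the remainder $Y'$ is nonempty. Every neighborhood of a point of $Y'$ meets $Y'$ in a set that is not thin, and such a set contains a basis of $\mathbb R^d$.

Fix $D$ and $\eta>0$. We build a $d$-ary tree of points $u_w\in Y'$, starting from any root. Suppose that the levels before $t$ and the scales $\lambda_1,\dots,\lambda_{t-1}$ have been chosen.

1. Choose $\delta_t>0$ with $2D^3\delta_t^2\lambda_i\le\eta$ for all $i<t$.
2. Give each node at level $t-1$ a family of $d$ linearly independent children in $Y'$, within distance $\delta_t$ of it.
3. Choose $\lambda_t$ so large that $\Phi(\lambda_t\sum_ju_{wj}u_{wj}^\top)\ge\Phi_\infty-\eta$ for each of these finitely many families.

A node $w$ at level $t\ge1$ is a seller with feature $\sqrt{\lambda_t}\,u_w$. The root carries no seller.

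Consider the path to a leaf with point $u$. Its level-$i$ feature is $\sqrt{\lambda_i}\,u+y_i$, where
$$\|y_i\|^2\le\lambda_i\Big(\sum_{t>i}\delta_t\Big)^2\le\frac\eta{2D}.$$
The information matrix of the path is thus at most $\lambda uu^\top+\eta I$ for some $\lambda$, and its value is at most $a+\omega(\eta)$. Lemma B.1 gives
$$K\big(a+\omega(\eta)\big)\ge(\Phi_\infty-\eta)\big(1-(1-\gamma/d)^D\big).$$
Letting $D\to\infty$ and $\eta\to0$ yields $Ka\ge\Phi_\infty$, a contradiction. □

*Proof of Corollary 3.3.* Thin sets have measure zero on the sphere, so their complements are dense.

*Part 1.* Normalize $\lambda_{\min}(A)=1$. Then $\Phi_\infty=\operatorname{tr}A$ and $\Phi_1(x)=x^\top Ax$, so Theorem 3.2 gives $K\ge\operatorname{tr}A$.

Conversely, $g(S)=\phi(\operatorname{tr}(AM_S))$ is an increasing concave function of an additive function, so it is monotone and submodular. Let $\lambda_i$ be the eigenvalues of $M_S$, and let $a_i\ge1$ be the diagonal entries of $A$ in the corresponding eigenbasis. Then
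$$g(S)=\phi\Big(\sum_ia_i\lambda_i\Big)\le\sum_ia_i\phi(\lambda_i)=v(S)\le\Big(\sum_ia_i\Big)g(S)=\operatorname{tr}A\cdot g(S).$$

*Part 2.* Suppose the loss ignores the unit direction $e_0$, and let $x$ be proportional to $e_0+y$ with $y\perp e_0$. Data at $x$ reveal at most $e_0^\top\theta+y^\top\theta$. For the coordinates that affect the loss, this is one record with feature $y$ and unit noise. Hence $\Phi_1(x)\le\Phi(yy^\top)\le\omega(\|y\|^2)$. For any finite $K$, this is below $\Phi_\infty/K$ on an open set, contradicting Theorem 3.2.

*Part 3.* Suppose the infimum is positive. Theorem 3.2 with $g=v$ gives $\Phi_1(x)=\Phi_\infty$ for almost every $x$. With finitely many actions and bounded loss, martingale convergence shows that $\Phi_\infty$ is the value of observing $\theta$ exactly. So for almost every $x$, observing $x^\top\theta$ attains the perfect-information risk.

By uniqueness, the best action is then almost surely a function of $x^\top\theta$. Both members of a uniformly random orthonormal pair $x,x'$ have this property with probability one. Since $x^\top\theta$ and $x'^\top\theta$ are independent, the best action is independent of itself. It is therefore almost surely constant, a contradiction. □

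**Example C.2** (Bounded loss with exact substitutes)**.** This example scores pairwise comparisons of hypotheses, an idea also used by Golovin et al. (2010). Let $p$ be the prior density, fix $z\ne0$, and put $m(u)=\min\{p(u),p(u+z)\}$. An action is a Borel set $Y$, read as the set of $u$ for which the principal prefers $u+z$ to $u$. The loss is
$$\ell(\theta,Y)=\frac{m(\theta)\mathbf 1[\theta\in Y]+m(\theta-z)\mathbf 1[\theta-z\notin Y]}{2p(\theta)}\in[0,1].$$
Let $f_u$ be the density of the labels under parameter $u$. Minimizing pointwise gives Bayes risk $\frac12\int m(u)\int\min\{f_u,f_{u+z}\}\,du$. Therefore
$$\Phi(M)=\tfrac12\|m\|_1\,\Pr\big[\chi^2_1\le z^\top Mz/4\big].$$
The $\chi^2_1$ distribution function is concave, and $z^\top M_Sz$ is additive in $S$. So $v$ is submodular in every market. In agreement with Theorem 3.2, $\Phi_1(x)=\Phi_\infty$ exactly when $x$ lies outside the hyperplane $z^\perp$.
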